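# Stability Limits of a Network of Event-based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ identical unstable linear plants with Gaussian noise, whose sensors share a collision channel with $r$ slots per sampling period. All loops run the same policy, and a sensor learns only whether its own packet got through. We determine how many loops can be stabilized in mean square, without any decoupling assumption. Let $\lambda=2\ln\rho(A)$ and $\Lambda=\ln(1/\lambda)$. All orders of growth are for fixed $r$ and $\lambda\to0$.

For level triggering with $p$-persistent access, we find the exact critical spectral radius. Adapting the levels to the delay does not raise it, Bianchi's assumption can certify an unstable network, and the best design supports $\Theta(\Lambda^r/\lambda^r)$ loops. We then allow arbitrary schedulers and controllers. If loops have only local clocks, and the variance bound must be uniform in their switch-on times, the limit is $\Theta(\Lambda^{2r+1}/\lambda^r)$ loops. With a common clock, we characterize the critical spectral radius for every $M\ge2$, and the limit is $e^{\Theta(r/\lambda)}$ loops.

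## 1 Introduction

### 1.1 Motivation

Event-based sensors transmit at times that cannot be planned, so they share a wireless medium through a contention resolution mechanism (CRM). Ramesh, Sandberg and Johansson [1] asked how the triggering levels should be chosen to keep such a network stable, and how large a network a policy can support. They gave sufficient conditions under Bianchi's assumption [2], which treats the collisions seen by a loop as independent events of fixed probability. They left the joint design of the policy and the CRM for future work.

The second moment of an unstable plant is determined by exponentially rare, long outages. During such an outage, other loops may be waiting too, and may keep colliding with each other. Bianchi's assumption discards exactly this dependence. Two questions therefore remain. When is the actual network stable? And how many plants could *any* uncoordinated design stabilize?

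### 1.2 Main Contributions

We answer these questions for identical plants that run identical policies and receive only acknowledgements of their own packets.

The first contribution is the exact critical spectral radius for the architecture of [1], for vector plants and any number of loops and retransmissions. Below it, every sufficiently large constant threshold stabilizes the network. Above it, no sequence of delay-dependent thresholds does.

The second contribution is a pair of limits that hold for all schedulers and controllers, including nonlinear and randomized ones with unlimited memory. We also give policies that attain them. For fixed $r$ and $\lambda\to0$, the results are as follows.

| Class of policies | Largest number of loops |
|---|---|
| Level triggering with $p$-persistent access | $\Theta(\Lambda^{r}/\lambda^{r})$ |
| All policies with local clocks | $\Theta(\Lambda^{2r+1}/\lambda^{r})$ |
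| All policies with a common clock | $\exp\Theta(r/\lambda)$ |

Stability here is uniform in the times at which the loops are switched on. The upper bound in the second row uses this uniformity. The other upper bounds hold even when all loops start together.

Thus level triggering is within a factor $\Theta(\Lambda^{r+1})$ of the best local-clock design, while a shared period counter allows exponentially many loops. The main tool for the upper bounds is an entropy inequality. When its packets fail, any half of the network must generate a busy/idle pattern whose entropy rate is at least of order $\lambda$.

### 1.3 Related Work

Sufficient conditions for stability under random access are given in [1,3,4]. The conditions in [3,4] avoid Bianchi's assumption by prescribing the transmission probabilities. For identical loops and $r=1$, the condition of [4] is $\rho(A)^2(1-p(1-p)^{M-1})<1$, which certifies about $1/(e\lambda)$ loops. We know of no earlier exact condition for the coupled level-triggered network, nor of a tight limit over all uncoordinated policies.

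The closest results outside control concern the wake-up problem, in which one transmission must succeed with probability $1-\epsilon$. With a common clock, sweeping the transmission probability takes $O(\log M\log(1/\epsilon))$ slots [5,6]. Matching lower bounds are given in [7], and in [8] for general algorithms and polynomially small $\epsilon$. The order of our exponent $\Gamma_M$ agrees with these results, and its lower bound uses the same sweep. Without a common clock, $r$ channels give a wake-up time $O(M^{1/r}\log(1/\epsilon))$ [9]. This anticipates the power $\lambda^{-r}$, but not the logarithmic factors or the converse. Error exponents for symmetry breaking between two players are studied in [10].

Latency with local and global clocks is studied in [11,12], in expectation or with polynomially small failure probability. Stabilization requires instead the exponential rate of the entire delay tail.

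We borrow three further ideas. Jamming by randomly timed arrivals comes from the lower bounds in [11,12]. Splitting a group into halves and bounding an entropy is related to the treatment of locally thin families in [13]. Keeping a slot after a success is standard in learning access protocols [14].

### 1.4 Outline

Section 2 describes the model. Section 3 states the results and proves the necessary conditions. Section 4 constructs the stabilizing policies. Sections 5 and 6 contain examples and conclusions.

## 2 Problem Formulation

### 2.1 Closed-loop System Model

There are $M\ge2$ loops. Loop $j$ is switched on once, in a deterministic sampling period $t_j\ge0$. We omit the index $j$ when possible.

**Plant:** For $k\ge t_j$,
$$x_{k+1}=Ax_k+Bu_k+w_k .$$
The initial state $x_{t_j}$ and the noises $w_k$ are independent zero-mean Gaussians with covariances $R_0\succ0$ and $R_w\succ0$. They are independent across loops. The pair $(A,B)$ is stabilizable and $\rho=\rho(A)>1$. We write $\lambda=2\ln\rho$ and $\Lambda=\ln(1/\lambda)$.

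**Network:** Period $k$ contains the slots $(k,1),\dots,(k,r)$. An attempt succeeds if and only if it is the only one in its slot. The sender then receives an immediate acknowledgement (ACK). There is no other channel feedback.

**Scheduler and controller:** Each loop has an independent random seed. The scheduler chooses its attempts and packet contents from its seed, its plant's present and past states, and its past ACKs. The controller chooses $u_k$ from the seed and the packets it has received from that scheduler by the end of period $k$.

A *policy* is a set of such measurable rules, used by every loop. It may be designed for the given plant, $M$ and $r$. A *local-clock* policy can use the age $k-t_j$ and the slot index. A *common-clock* policy can also use $k$.

**Observer:** In all our designs a packet carries the current state, and we use the observer and controller of [1]. Let $\delta_k$ indicate a success in period $k$. Then
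$$\hat x_{k|k}=\delta_kx_k+(1-\delta_k)\hat x_{k|k-1},\qquad u_k=-L\hat x_{k|k},\qquad \hat x_{k+1|k}=A\hat x_{k|k}+Bu_k,$$
where $\hat x_{t_j|t_j-1}=0$ and $A-BL$ is Schur. Put $w_{t_j-1}=x_{t_j}$, and set the errors and all other noises to zero before time $t_j$. The innovation $\varepsilon_k=x_k-\hat x_{k|k-1}$ and the error $e_k=x_k-\hat x_{k|k}$ satisfy
$$\varepsilon_k=Ae_{k-1}+w_{k-1},\qquad e_k=(1-\delta_k)\varepsilon_k. \tag{1}$$

**Level triggering:** This is the local-clock policy of [1], with the above observer. An event occurs when $|\varepsilon_k|>\Delta_d$. Here $\Delta_d\in[0,\infty]$, and $d$ is the time since the last success, or since $t_j-1$ if there has been none. In a period with an event, the CRM attempts slot $s$ independently with probability $p_s$, until it receives an ACK.

**Definition 2.1.** The network is *stable* if
$$\sup_{t_1,\dots,t_M}\ \max_j\ \sup_{k\ge t_j}\mathbf E|x^j_k|^2<\infty .$$

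Loops may be switched on arbitrarily late, so a policy that stabilizes $M$ loops also stabilizes fewer. For a given plant, let $M_{\rm lev}$, $M_{\rm loc}$ and $M_{\rm com}$ be the largest numbers of loops that level-triggering, local-clock and common-clock policies can stabilize.

**Lemma 2.1.** With the above observer and controller, a uniform bound on $\mathbf E|e_k|^2$ implies stability.

*Proof.* We have $x_{k+1}=(A-BL)x_k+BLe_k+w_k$. Iterate and apply the triangle inequality in $L^2$. ∎

### 2.2 Network Interaction Model

A binary word of length $\ell$ describes attempts in $\ell$ slots. For a distribution $\mu$ on such words, let $f_m(\mu)$ be the probability that, among $m$ independent words drawn from $\mu$, no position holds exactly one $1$. This is the probability that $m$ contenders all fail.

For one period of the $p$-persistent CRM, the worst failure probability is
$$\theta=\max_{1\le m\le M}\ \prod_{s=1}^r\bigl(1-mp_s(1-p_s)^{m-1}\bigr). \tag{2}$$
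For the best distribution on words, define
$$\theta_\ell=\min_\mu\max_{1\le m\le M}f_m(\mu),\qquad \Gamma_M=\sup_{\ell\ge1}\frac1\ell\ln\frac1{\theta_\ell}. \tag{3}$$
Neither quantity involves the plant.

## 3 Stability Analysis

### 3.1 Main Results: Stability Limits

**Theorem 3.1 (Level triggering).** Fix $M$ and $p_1,\dots,p_r$ in the model of Section 2.

(a) If $\rho^2\theta<1$, every sufficiently large finite constant threshold makes the network stable.

(b) If $\rho^2\theta>1$ and all $t_j=0$, then $\mathbf E|x_k|^2$ grows exponentially for every common threshold sequence $(\Delta_d)$.

Moreover, $M_{\rm lev}=\Theta(\Lambda^r/\lambda^r)$ for fixed $r$ as $\lambda\to0$.

**Theorem 3.2 (Common clock).** Consider the model of Section 2.

(a) If $\lambda<r\Gamma_M$, some event-triggered common-clock policy makes the network stable.

(b) If $\lambda>r\Gamma_M$ and all $t_j=0$, then $\mathbf E|x_k|^2$ grows at least exponentially under every policy.

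Moreover, $\Gamma_2=\ln2$, and $1-o(1)\le\Gamma_M\ln M\le2.26+o(1)$ as $M\to\infty$. Hence, as $\lambda\to0$,
$$(1-o(1))\,\frac r\lambda\ \le\ \ln M_{\rm com}\ \le\ (2.26+o(1))\,\frac r\lambda .$$

**Theorem 3.3 (Local clocks).** For each $r$ there are constants $c_r,C_r,\lambda_r>0$ such that, for every plant of Section 2 with $\lambda\le\lambda_r$ and with stability as in Definition 2.1,
$$c_r\frac{\Lambda^{2r+1}}{\lambda^r}\ \le\ M_{\rm loc}\ \le\ C_r\frac{\Lambda^{2r+1}}{\lambda^r}.$$

The boundary cases $\rho^2\theta=1$ and $\lambda=r\Gamma_M$ are not decided here. The rest of this section proves both parts (b) and the upper bound in Theorem 3.3. Section 4 proves the matching positive statements. Appendix A estimates $M_{\rm lev}$ and $\Gamma_M$.

### 3.2 An Auxiliary System

The *blocked copy* of a loop has the same initial state, noise, seed and policy, but all its attempts fail. We denote its state by $\bar x_k$. Blocked copies of different loops are independent, and a loop behaves as its blocked copy until its first success. A *window* for loop $j$ is an interval of periods starting at $t_j$.

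**Lemma 3.4.** (a) For each $\eta>0$ there is $c>0$ such that, for a loop switched on at time $0$ and every $T$, the event $G_T=\{|\bar x_T|\ge c\rho^T\}$ has probability at least $1-\eta$.

(b) Assign windows to some of the loops, and count only the attempts that their blocked copies make inside their windows. If no slot holds exactly one such attempt, none of these loops succeeds inside its window.

*Proof.* (a) The blocked controller receives nothing, so its inputs depend only on the seed. Thus $\bar x_T$ is $A^Tx_0$ plus a vector independent of $x_0$, where $A^T$ is the $T$-th power. Since $\|A^T\|\ge\rho^T$, the component of $A^Tx_0$ along some unit vector is Gaussian with variance at least $\sigma_{\min}(R_0)\rho^{2T}$. The same component of $\bar x_T$ therefore has a density bounded by a constant times $\rho^{-T}$.

(b) Consider the first slot in which one of these loops succeeds inside its window. Every loop whose window contains that slot still behaves as its blocked copy. The slot therefore holds exactly one counted attempt, a contradiction. ∎

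Let $H$ denote entropy in nats, and $h$ the binary entropy function. For independent, identically distributed discrete variables $Y,Y'$, Jensen's inequality gives
$$\mathbf P(Y=Y')\ge e^{-H(Y)}. \tag{4}$$

**Lemma 3.5 (Entropy inequality).** Suppose a local-clock policy stabilizes $M$ loops. Take at most $M/2$ loops with windows contained in $[0,T)$, the first window being $[0,T)$. Let $Y_{k,s}$ indicate that some blocked copy attempts slot $(k,s)$ inside its window. Then
$$\sum_{k<T}\sum_{s=1}^r h\bigl(\mathbf P(Y_{k,s}=1)\bigr)\ \ge\ \tfrac34\lambda T-C_0, \tag{5}$$
where $C_0$ does not depend on $T$ or on the windows.

*Proof.* Give the same windows to a second group of loops. They produce an independent copy $Y'$ of the array $Y$. Let $G$ and $G'$ be the events of Lemma 3.4(a), with $\eta=1/4$, for the first loop of each group.

The entropy of $Y$ conditioned on the event $G$ is at most $H(Y)/\mathbf P(G)$. By (4),
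$$\mathbf P(G\cap G'\cap\{Y=Y'\})\ge\tfrac9{16}e^{-4H(Y)/3}.$$
If $Y=Y'$, every slot holds either no counted attempt or at least two. By Lemma 3.4(b), the first loop then has $x_T=\bar x_T$. Hence
$$\mathbf E|x_T|^2\ge\tfrac9{16}c^2e^{\lambda T-4H(Y)/3}.$$
The left side is uniformly bounded, and $H(Y)$ is at most the sum in (5). ∎

### 3.3 Proofs of Theorems 3.1(b) and 3.2(b)

For level triggering, we show that several loops can have the same event sequence at an arbitrarily small exponential cost.

*Proof of Theorem 3.1(b).* A blocked copy has zero input, so
$$\varepsilon_k=\bar x_k=A^kx_0+\sum_{i=1}^kA^{k-i}w_{i-1}.$$
Take $v,c,C$ from Lemma B.1. The sum $W=C\sum_{i\ge1}\rho^{-i}|w_{i-1}|$ has finite mean, so we can fix $R$ with $\mathbf P(W\le R-1)>0$. For each $a>0$, the event
$$E_a=\{|x_0-av|\le1,\ W\le R-1\}$$
has positive probability. On it,
$$|\bar x_k|/\|A^k\|\in[ca-R,\ a+R]\qquad\text{for all }k.$$

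Fix an integer $N$. Choose $N$ values of $a$ for which these intervals are disjoint and lie in $[1,\infty)$. Let $\pi_N>0$ be the least of the corresponding probabilities $\mathbf P(E_a)$.

Given $T$, one of the intervals contains $\Delta_{k+1}/\|A^k\|$ for at most $T/N$ values of $k<T$. On the corresponding $E_a$, the event indicators at all other times $k<T$ are determined. So some event sequence of length $T$ occurs together with $E_a$ with probability at least $\pi_N2^{-T/N}$.

Let $m$ attain the maximum in (2), and require this of the blocked copies of loops $1,\dots,m$. In each period, either all of them have an event or none does. Their CRM choices are independent of the noise. With conditional probability at least $\theta^T$, no slot before time $T$ holds exactly one of their attempts. Lemma 3.4(b) gives
$$\mathbf E|x_T|^2\ge\pi_N^M\bigl(\rho^2\theta\,2^{-M/N}\bigr)^T .$$
For large $N$ the base exceeds one. ∎

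*Proof of Theorem 3.2(b).* Take $G_T$ with $\eta=1/2$. Let $\mu$ be the law of a blocked copy's attempts in the first $rT$ slots, conditioned on $G_T$. By (3), some $m\le M$ has $f_m(\mu)\ge e^{-rT\Gamma_M}$. Require $G_T$ for $m$ loops and apply Lemma 3.4(b). This gives
$$\mathbf E|x_T|^2\ge c^22^{-M}e^{(\lambda-r\Gamma_M)T}.\qquad∎$$

### 3.4 Proof of the Upper Bound in Theorem 3.3

Inequality (5) forces a blocked loop to use some slot index often. Suitably timed loops can then saturate that index, which removes its entropy. So a second index must be used often, and so on until all $r$ are saturated.

Suppose a local-clock policy stabilizes $M$ loops. In this proof, $\lambda$ is small in terms of $r$, and $c,C$ depend only on $r$.

Let $W_s(t)$ be the expected number of attempts with slot index $s$ that a blocked copy makes in its first $t$ periods. Arrange these $r$ numbers as $W^1(t)\ge\dots\ge W^r(t)$. Each $W^i$ is nondecreasing in $t$. Define
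$$N=\lceil2\log_2(1/\lambda)\rceil,\qquad u^i_j=\frac{2^j}{W^i(2^j)}\in[1,\infty],\qquad S_i=\limsup_{J\to\infty}\sum_{j=J-N}^{J-1}u^i_j .$$
The function $\bar h(y)=h(\min\{y,1/2\})$ is concave and nondecreasing, and it dominates $h$. Also,
$$\bar h(y)\ge\lambda/(2r)\quad\Longrightarrow\quad y\ge c\lambda/\Lambda. \tag{6}$$

**Step 1: One loop.** With the single window $[0,T)$, (5) and concavity give $rT\,\bar h(W^1(T)/T)\ge\frac34\lambda T-C_0$. By (6), $u^1_j\le C\Lambda/\lambda$ for large $j$. Hence
$$S_1\le C\Lambda^2/\lambda. \tag{7}$$

**Step 2: Saturating $i$ slots per period.** Suppose $M\ge22\Lambda S_i$, and let $T=2^J$ with $J$ large. Give one loop the window $[0,T)$. For each $j$ with $J-N<j\le J$, add a group of $m_j=\lceil4\Lambda u^i_{j-1}\rceil$ loops. Give each of them the window $[t,2^j)$, with $t$ chosen independently and uniformly from $\{0,\dots,2^j-1\}$.

The number of loops used is at most $1+10\Lambda S_i\le M/2$. So (5) holds for every choice of the times $t$. By concavity, it also holds when the probabilities are averaged over these times. After averaging, the loops are still independent, and a loop of group $j$ attempts slot $(k,s)$ with probability
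$$2^{-j}W_s(k+1),\qquad k<2^j. \tag{8}$$

In period $k$, call the $i$ slots with the largest $W_s(k+1)$ *heavy*, and the others *light*. We bound the sum in (5) in three parts.

- The periods $k<2^{J-N}$ contribute at most $r\lambda^2T$.
- Every later period lies in some $[2^{j-1},2^j)$ with $J-N<j\le J$. By (8), a heavy slot in it is idle with probability at most $\exp(-m_j/(2u^i_{j-1}))\le\lambda^2$. These slots contribute at most $rT\,h(\lambda^2)$.
- If $i<r$, put $V_j=W^{i+1}(2^j)$. By (8), a loop of group $j$ makes at most $rV_j$ light attempts in expectation. The first loop makes at most $rV_J$, because $W_s(k+1)\le V_J$ at the last $k<T$ for which index $s$ is light. By concavity, the light slots contribute at most $rT\,\bar h\bigl(2\sum_jm_jV_j/T\bigr)$.

For small $\lambda$ and large $J$, the first two parts and $C_0$ total at most $\lambda T/4$. If $i=r$, this contradicts (5). So $i<r$, and (6) gives
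$$2^J\le\frac{C\Lambda^2}{\lambda}\sum_{j=J-N+1}^{J}u^i_{j-1}V_j$$
for all large $J$. In particular $V_J>0$, and
$$u^{i+1}_J\le\frac{C\Lambda^2}{\lambda}\sum_{j=J-N+1}^{J}u^i_{j-1}\frac{V_j}{V_J}. \tag{9}$$

**Step 3: Summing over scales.** Take $N$ consecutive large values of $J$. Divide them into maximal runs on which $\lfloor\log_2V_J\rfloor$ is constant. In a run ending at $J^*$ we have $u^{i+1}_J\le2^{1+J-J^*}u^{i+1}_{J^*}$, so the run sums to at most $4u^{i+1}_{J^*}$.

Apply (9) at the run ends only. The integers $\lfloor\log_2V_{J^*}\rfloor$ are distinct, so $\sum_{J^*\ge j}V_j/V_{J^*}\le4$ for each $j$. The indices $j$ involved lie among $2N$ consecutive integers. Therefore
$$S_{i+1}\le C(\Lambda^2/\lambda)\,S_i. \tag{10}$$

By Step 2, there is a first $i\le r$ with $M<22\Lambda S_i$. Inequality (10) holds at every earlier index. With (7), this gives $M<22\Lambda(C\Lambda^2/\lambda)^r$. ∎

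## 4 Policy Synthesis

### 4.1 Constant-Threshold Policy

Divide time into *rounds* of $\ell$ periods, and fix a distribution $\mu$ on words of length $r\ell$. A loop *contends* in a round if $|\varepsilon_k|>\Delta$ in the round's first period. A contender draws a fresh word from $\mu$ and follows it until it receives an ACK or the round ends. Other loops are silent.

**Proposition 4.1.** Let $\vartheta=\max_{1\le m\le M}f_m(\mu)$. If $\rho^{2\ell}\vartheta<1$, this policy makes the network stable for all sufficiently large $\Delta$.

*Proof.* Choose $\vartheta'>\vartheta$ with $\rho^{2\ell}\vartheta'<1$. Fix a loop and $d$ consecutive rounds, and let $E_d$ be the event that the loop contends in all of them. We first show that, for large $\Delta$,
$$\mathbf P(E_d)\le C\vartheta'^{\,d}, \tag{11}$$
uniformly in the choice of rounds and in the switch-on times.

Let $S$ be the number of these rounds that contain a success. Given the past, a round with at least one contender has no success with probability at most $\vartheta$. Successive conditioning gives
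$$\mathbf E[z^S1_{E_d}]\le(\vartheta+z)^d,\qquad 0<z<1. \tag{12}$$

On the other hand, a large threshold makes successes rare. Fix an integer $N$, and put $\Delta'=\Delta/\sum_{i<N\ell}\|A^i\|$. Let $Z$ count the process noises of norm above $\Delta'$, over all loops and all periods of the $d$ rounds.

Suppose two consecutive successes of a loop are at most $N$ rounds apart. The first resets its error, and the second requires an innovation above $\Delta$. By (1), a noise of norm above $\Delta'$ occurs between them. Different pairs use different noises, so
$$S\le M+Md/N+Z.$$
Let $\zeta=\mathbf P(|w|>\Delta')$ for a process noise $w$. A union bound gives $\mathbf P(Z>d/N)\le2^{M\ell d}\zeta^{d/N}$. With (12),
$$\mathbf P(E_d)\le\bigl(2^{M\ell}\zeta^{1/N}\bigr)^d+z^{-M}\bigl(z^{-(M+1)/N}(\vartheta+z)\bigr)^d .$$
Choose $z$ small, then $N$ large, then $\Delta$ large, so that both bases are at most $\vartheta'$. This proves (11).

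Now fix $k$. Suppose the loop has contended in exactly the last $d\ge0$ rounds, counting back from the round containing $k$. Let $k_0$ be the first period of the most recent round in which it did not contend, allowing rounds before switch-on. Then $|\varepsilon_{k_0}|\le\Delta$ and $k-k_0<(d+1)\ell$. Resets only delete terms in (1), so
$$|e_k|\le U_d:=\|A^{k-k_0}\|\Delta+\sum_{l=k_0}^{k-1}\|A^{k-1-l}\|\,|w_l| .$$
For any $\rho'>\rho$ and $q>1$, we have $\|U_d\|_{L^{2q}}\le C\rho'^{\,d\ell}$. Hölder's inequality and (11) give
$$\mathbf E|e_k|^2\le C\sum_{d\ge0}\rho'^{\,2d\ell}\,\vartheta'^{\,d(1-1/q)}.$$
The sum converges for $\rho'$ close to $\rho$ and $q$ large. Lemma 2.1 completes the proof. ∎

*Proof of Theorem 3.1(a).* Take $\ell=1$ and independent letters with probabilities $p_s$. The policy is then level triggering with a constant threshold, and $\vartheta=\theta$. ∎

*Proof of Theorem 3.2(a).* By (3), some $\ell$ has $e^{\lambda\ell}\theta_\ell^{\,r}<1$. Concatenate $r$ independent words from a distribution attaining $\theta_\ell$. This gives $\vartheta=\theta_\ell^{\,r}$. The common clock aligns the rounds. ∎

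### 4.2 Search-and-Settle Policy

We now construct the local-clock policy for Theorem 3.3. Throughout, $\lambda$ is small in terms of $r$. Set
$$D=\Bigl\lfloor\frac{\Lambda}{3\cdot24^r\lambda}\Bigr\rfloor,\qquad K_s=(\lfloor\Lambda/8\rfloor D)^{s-1},\qquad F_s=DK_s\qquad(1\le s\le r),$$
$$M=\lfloor\Lambda^2F_r/100\rfloor,\qquad P=M^2 .$$
Then $M\ge c_r\Lambda^{2r+1}/\lambda^r$, and every $F_s$ divides $F_r$. Call an age *loud* if it lies in $[4^iF_r,\ 2\cdot4^iF_r)$ for some $i\ge0$.

A loop is *searching* until its first success. For each slot index $s$, it makes attempts of two kinds.

1. **Framed attempts.** It cuts its loud intervals into frames of $F_s$ periods. In each frame, it attempts slot $s$ of one uniformly chosen period.
2. **Background attempts.** At every age, it attempts slot $s$ with probability $g_s=1/(\Lambda^2F_s)$.

All these choices are independent, and coinciding attempts of one loop count as one. After a first success in slot $(\sigma,s)$, the loop is *settled*. From then on it transmits in exactly the slots $(\sigma+iP,s)$, $i\ge1$.

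Frames resolve small groups quickly, and background attempts resolve large ones. The gaps between loud intervals ensure that lasting saturation needs new loops at every time scale.

Let $I_j$ be the interval from $t_j$ to the period of the first success of loop $j$, inclusive. A period is *busy* if it lies in some $I_j$. Let $b^*$ be the total number of busy periods.

**Proposition 4.2.** There is a constant $C$, independent of the switch-on times, such that
$$\mathbf P(b^*\ge b)\le C(b+1)^Me^{-2\lambda b}\qquad\text{for all }b\ge1 .$$

*Proof.* Here $O(1)$ may depend on $\lambda$ and $r$, hence on $M$, but on nothing else. Draw the searching attempts of every loop in advance, for all ages.

**Step 1: Fixing the intervals.** On $\{b^*\ge b\}$, truncate all the $I_j$ after the $b$-th busy period. The truncated intervals are determined by their lengths, so there are at most $(b+1)^M$ possibilities. Fix one of them. From now on the $I_j$ are deterministic, and loop $j$ is *present* at $k$ if $k\in I_j$. Let $m(k)$ be the number of loops present. Every level set of $m(\cdot)$ is a union of $O(1)$ intervals.

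Call a period *special* if it is congruent modulo $P$ to an endpoint of some $I_j$. A union of $O(1)$ intervals containing $y$ periods has at most $2y/M+O(1)$ special ones.

If the fixed intervals occur, then in a nonspecial busy period no settled loop transmits and no searching loop succeeds. So the following event occurs.

> $\mathcal N$: no slot of a nonspecial period is attempted, in the advance drawing, by exactly one present loop.

It suffices to prove $\mathbf P(\mathcal N)\le e^{-2\lambda b+O(1)}$.

Let $\beta_s=\#\{k:m(k)\ge K_s\}$ and $\beta_{r+1}=0$, so that $\beta_1=b$. Take the first $s$ with $\beta_{s+1}\le\beta_s/24$. Write $\beta=\beta_s$, $K=K_s$ and $F=F_s$. Then
$$\beta\ge24^{1-r}b. \tag{13}$$
We use only slots with index $s$. Call period $k$ *crowded* if $m(k)>\sqrt\lambda F$.

**Step 2: Fewer than $\beta/12$ crowded periods.** By Lemma B.2, some subfamily of the $I_j$ has total length at least $K\beta$ and covers no period more than $2K$ times. Among the first $a$ ages of a loop, at least $a/3-F_r$ are loud. So the loops of this subfamily have at least $K\beta/(3F)-O(1)$ complete frames inside their intervals.

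Discard the frames that contain a crowded period. There are at most $2K\beta/(12F)+O(1)$ of them, since the crowded periods form $O(1)$ intervals. Also discard the frames that contain a special period. There are at most $4Kb/M+O(1)$ of these, and $4K/M\le800/(\Lambda^2D)$. By (13), for small $\lambda$ the number $f$ of retained frames satisfies
$$f\ge\beta/(7D)-O(1).$$

First reveal all framed attempts other than those of the retained frames. Then reveal the $f$ retained attempts one at a time, each together with the background attempts in its slot. Call a retained attempt *spoiled* if another present loop has, in that slot, a background attempt or a previously revealed framed attempt.

Within a retained frame, the set of present loops is constant and has size at most $\sqrt\lambda F$. Each of them has at most two frames meeting this one. So the new attempt meets a previously revealed framed attempt with probability at most $2\sqrt\lambda$. If it does not, the background attempts in its slot have not been revealed before. The conditional probability of being spoiled is therefore at most
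$$2\sqrt\lambda+\sqrt\lambda Fg_s\le3\sqrt\lambda .$$

On $\mathcal N$, each unspoiled retained attempt shares its slot with a later retained attempt, which is spoiled. A slot holds at most one unspoiled attempt. Hence at least $f/2$ attempts are spoiled, and
$$\mathbf P(\mathcal N)\le2^f(3\sqrt\lambda)^{f/2}\le e^{-f\Lambda/5}.$$
By (13) and the choice of $D$, we have $f\Lambda/5\ge\frac{72}{35}\lambda b-O(1)$, as required.

**Step 3: At least $\beta/12$ crowded periods.** We first find a set $Q$ of crowded periods, made of $O(1)$ intervals, such that
$$|Q|\ge\lambda^{1/8}\beta/192-O(1) \tag{14}$$
and at most $\Lambda F/8$ present loops are loud in each period of $Q$.

If $s<r$, take the crowded periods with $m(k)<K_{s+1}$. There are at least $\beta/12-\beta/24$ of them, and $K_{s+1}\le\Lambda F/8$.

If $s=r$, consider a maximal interval $[k_0,k_0+y)$ of crowded periods. Any loop that was switched on before $k_0$ and is present in this interval was present at $k_0-1$. So there are at most $\sqrt\lambda F$ such loops. Define
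$$Q_i=k_0+[3\cdot4^iF,\ 4^{i+1}F).$$
A loop switched on at $k_0+t$, with $t\ge0$, has age below $4^{i+1}F$ throughout $Q_i$. To be loud there, it must have age below $2\cdot4^iF$. This forces $4^iF\le t<4^{i+1}F$. Each such loop is therefore loud in at most one $Q_i$.

Put $N=\lfloor\Lambda/(8\ln4)\rfloor$. Ignore the interval if $y<4^{N+1}F$, which loses $O(1)$ periods in total. Otherwise let $J\ge N$ be the largest integer with $4^{J+1}F\le y$. There are $N+1\ge\Lambda/12$ indices $i\in[J-N,J]$. For one of them, the number of present loops that are ever loud in $Q_i$ is at most
$$12M/\Lambda+\sqrt\lambda F\le\Lambda F/8 .$$
This $Q_i$ has length at least $4^{-N}y/16\ge\lambda^{1/8}y/16$. The union of these sets over the maximal intervals satisfies (14).

In both cases, remove the special periods from $Q$. For small $\lambda$, at least $\lambda^{1/8}\beta/200-O(1)$ periods remain. For $k\in Q$, let $Z_k$ count the framed attempts of present loops in slot $(k,s)$. Then
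$$\mathbf P(Z_k=0)\ge(1-1/F)^{\Lambda F/8}\ge\lambda^{1/4}.$$
We also have $m(k)g_s\le1$. So the probability that exactly one present loop makes a background attempt in this slot is at least
$$m(k)g_s/e\ \ge\ \alpha:=\sqrt\lambda/(e\Lambda^2).$$
Condition on the framed attempts, and then apply Lemma B.3 with the frames as balls:
$$\mathbf P(\mathcal N)\le\mathbf E\prod_{k\in Q}\bigl(1-\alpha1_{\{Z_k=0\}}\bigr)\le(1-\alpha\lambda^{1/4})^{|Q|}\le\exp\Bigl(-\frac{\lambda^{7/8}\beta}{200e\Lambda^2}+O(1)\Bigr).$$
By (13), this is at most $e^{-2\lambda b+O(1)}$ for small $\lambda$. ∎

*Proof of the lower bound in Theorem 3.3.* Two settled loops never use the same slot. Otherwise, the earlier one would have transmitted in the slot of the later one's first success. So in a period that is not busy, every attempt succeeds.

Consider a run of periods, after switch-on, in which a given loop has no success. Its nonbusy periods form at most $M+1$ intervals, each shorter than $P$. The run therefore has length at most $b^*+(M+1)P$.

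The attempts are independent of the plant noise. By (1),
$$\mathbf E|e_k|^2\le C\sum_{d\ge0}\|A^d\|^2\ \mathbf P\bigl(b^*+(M+1)P>d\bigr).$$
Since $\|A^d\|^2\le Ce^{3\lambda d/2}$, Proposition 4.2 bounds this sum uniformly in $k$ and in the switch-on times. Lemma 2.1 completes the proof. ∎

**Remark 4.1.** This scheduler does not use the plant state to time its attempts, whereas the upper bound allows any dependence on the state. So state-dependent scheduling cannot improve the order of $M_{\rm loc}$. It may still reduce the control cost.

## 5 Examples

**Example 5.1 (Bianchi's assumption can certify an unstable network).** Take $M=5$, $r=1$, $A=1.04$, $B=1$ and $p_1=0.8$. Consider the constant-probability policy of [1] with event probability $0.25$. Under Bianchi's assumption, the loss probability per period is $p_l=1-0.2\cdot0.8^4=0.91808$. The test $p_lA^2<1$ of [1, Theorem 4.1] is satisfied, since $p_lA^2\approx0.993$.

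In the actual network, $\theta=1-5\cdot0.8\cdot0.2^4=0.9936$ and $A^2\theta\approx1.075$. By Theorem 3.1, the second moment diverges for every common threshold sequence. The test is valid for the decoupled model, but it does not transfer to the network.

**Example 5.2 (Joint design with the CRM).** Take $A=1.5$ and $r=10$, as in [1, Example 5.3], and let all $p_s=p$. The sequence $mp(1-p)^{m-1}$ is log-concave in $m$. So $\rho^2\theta<1$ is equivalent to
$$\min\{p,\ Mp(1-p)^{M-1}\}>1-2.25^{-1/10}\approx0.0779 .$$
For $M=5$, stabilizing thresholds exist when $0.078\le p\le0.598$. They do not exist when $p\le0.077$ or $p\ge0.599$. The value $p=0.4$ used in [1] supports eight loops but not nine.

Now let $p_s=2^{-s}$. Since $mp_s(1-p_s)^{m-1}\ge\int_{p_s}^{2p_s}m(1-p)^{m-1}dp$, we have $\ln(1/\theta)\ge(1-2^{-10})^M$. For $M=200$ this exceeds $0.82$, while $\lambda\approx0.811$. The same ten slots then support at least $200$ loops.

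## 6 Conclusions

For identical loops with acknowledgement-only feedback, we have found the critical spectral radius of the level-triggered network without decoupling it. This radius is set by the CRM and by the least favourable number of contenders. Delay-dependent levels cannot change it. We have also found the order of the largest network that any local-clock policy can stabilize uniformly in the switch-on times, and shown that a common clock makes this size exponential.

These results concern stability alone. The thresholds and variance bounds can be very large, and the constants in Theorem 3.3 are far apart. The leading constants of $M_{\rm loc}$ and $\Gamma_M$, and the best control cost inside the stability region, remain open.

## Appendix A: Estimates of the Failure Exponents

**The order of $M_{\rm lev}$.** Let $\lambda$ be small, and write $y_s(m)=mp_s(1-p_s)^{m-1}$.

Stability requires $\theta\le e^{-\lambda}$. So for each $m\le M$ we have $\sum_sy_s(m)\ge1-e^{-\lambda}\ge\lambda/2$, and some $s$ has $y_s(m)\ge\lambda/(2r)$. Since $y_s(m)\le mp_s\min\{1,e^{1-mp_s}\}$, this forces $mp_s\in[\lambda/(2r),2\Lambda]$. Let $R=\lceil5r\Lambda/\lambda\rceil$. No single $s$ can serve two of the $r+1$ numbers $1,R,\dots,R^r$. Hence $M<R^r$.

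Conversely, take $p_s=2\lambda(4\lambda/\Lambda)^{s-1}$. Each $m\le(\Lambda/(4\lambda))^r$ has an $s$ with $mp_s\in[2\lambda,\Lambda/2]$. For this $s$, we have $y_s(m)\ge mp_se^{-3mp_s/2}\ge\lambda$. So $\theta\le1-\lambda<e^{-\lambda}$ whenever $M\le(\Lambda/(4\lambda))^r$, and Theorem 3.1(a) applies. ∎

**The value of $\Gamma_2$.** Two words fail exactly when they are equal, so $f_2(\mu)\ge2^{-\ell}$. The uniform distribution gives $f_1=f_2=2^{-\ell}$. Hence $\Gamma_2=\ln2$. ∎

**Lower bound on $\Gamma_M$.** Put $a=1/(M\ln M)$. Use independent letters, the $i$-th equal to $1$ with probability $a^{i/\ell}$. For each $m\le M$, the inequality $-\ln(1-y)\ge y$ and a Riemann sum give
$$\liminf_{\ell\to\infty}\frac1\ell\ln\frac1{f_m}\ \ge\ \frac1{\ln(1/a)}\int_a^1m(1-p)^{m-1}dp\ =\ \frac{(1-a)^m}{\ln(1/a)}\ \ge\ \frac{1-1/\ln M}{\ln(M\ln M)}.\qquad∎$$

**Upper bound on $\Gamma_M$.** Let the $i$-th letter under $\mu$ be zero with probability $e^{-a_i}$, and put $g(x)=h(e^{-x})$. Split $2m$ words into two halves. If the coordinatewise maxima of the halves agree, all the words fail. By (4),
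$$\ln\frac1{f_{2m}(\mu)}\le\sum_{i=1}^\ell g(ma_i).$$
Average over $m_0\le m\le M/2$ with weights $\ln(1+1/m)$, where $m_0=\lceil\ln M\rceil$. The weights sum to at least $\ln(M/(2m_0))$. The function $g$ has total variation $2\ln2$, so for every $a\in[0,\infty]$,
$$\sum_{m\ge m_0}\ln\Bigl(1+\frac1m\Bigr)g(ma)\le\kappa+\frac{2\ln2}{m_0},\qquad\kappa=\int_0^\infty g(x)\frac{dx}x .$$
Hence $\Gamma_M\le(\kappa+o(1))/\ln M$. Finally,
$$g(x)=xe^{-x}+\sum_{i\ge2}\frac{e^{-x}-e^{-ix}}{i(i-1)}.$$
Frullani's integral gives $\kappa=1+\sum_{i\ge2}\frac{\ln i}{i(i-1)}=2.2577\ldots$ ∎

## Appendix B: Other Lemmas

**Lemma B.1.** There are a real unit vector $v$ and constants $c,C>0$ such that $|A^kv|\ge c\|A^k\|$ and $\|A^{k-i}\|\le C\rho^{-i}\|A^k\|$ for all $0\le i\le k$.

*Proof.* Take a largest Jordan block among those whose eigenvalue has modulus $\rho$. Let its size be $\nu$ and its eigenvalue $\xi$. Then $\|A^k\|$ lies between two positive multiples of $(k+1)^{\nu-1}\rho^k$, which gives the second inequality.

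Real vectors span the complex space, so some real unit $v$ has a nonzero last coordinate in this block. The last block coordinate of $A^kv$ then never vanishes. The first is $\xi^k$ times a polynomial in $k$ of degree exactly $\nu-1$. This gives the first inequality. ∎

**Lemma B.2.** Let $K\ge1$ be an integer. Every finite family of intervals has a subfamily that covers no point more than $2K$ times, and covers at least $K$ times every point that the whole family covers at least $K$ times.

*Proof.* Take a minimal subfamily with the second property. Suppose more than $2K$ of its members contain some point. Among them, keep the $K$ that extend furthest left and the $K$ that extend furthest right. Any other one can be removed, contradicting minimality. ∎

**Lemma B.3 (Negative association [15]).** Place finitely many balls independently into bins, with arbitrary and possibly different distributions. Let $Z_k$ be the number of balls in bin $k$. For nonnegative nondecreasing functions $\varphi_k$,
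$$\mathbf E\prod_k\varphi_k(Z_k)\le\prod_k\mathbf E\,\varphi_k(Z_k).$$
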